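# Flip Dynamics for Sampling Colorings: Optimal Mixing with Δ+1 Colors and Rapid Mixing with Δ Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many colors the flip dynamics needs on general graphs of maximum degree $\Delta$. Carlson and Vigoda (2024) proved $O(n\log n)$ mixing for $k\ge1.809\Delta$ and $\Delta\ge125$. For the Glauber dynamics, $O(n\log n)$ mixing has since been proved for $k\ge(1+\delta)\Delta$ and large $\Delta$, and polynomial mixing for $k\ge\Delta+2$. We show that the flip dynamics mixes in $O(n\log n)$ steps for every fixed $k\ge\Delta+1$, and that flips of one or two vertices suffice. This range is best possible: at $k=\Delta$, flips of bounded size can require $\Omega(n^{4/3})$ steps. Our main technical result is that, with flips of all sizes, the dynamics still mixes in polynomial time at $k=\Delta$. The exponent is independent of $\Delta$. The only exceptional components are $K_{\Delta+1}$ and the triangular prism, on which the chain is undefined or not ergodic.

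## 1 Introduction

Sampling proper colorings is a standard test of our understanding of Markov chain Monte Carlo. Let $G=(V,E)$ be a graph on $n$ vertices with maximum degree at most $\Delta$, and let $k\ge3$. Write $\Omega^*$ for the set of proper $k$-colorings and $\pi$ for the uniform distribution on $\Omega^*$. The mixing time $T_{\rm mix}(\varepsilon)$ of a chain on $\Omega^*$ is the number of steps it needs, from the worst start, to come within total variation distance $\varepsilon$ of $\pi$.

The Glauber dynamics recolors one vertex at a time. The *flip dynamics* also recolors *clusters*, which are components of the subgraph induced by two colors. It has parameters $P_1,P_2,\ldots\in[0,1]$, and a step from $\sigma$ is as follows.

- Pick $v\in V$ and $c\in[k]$ uniformly. If $c=\sigma(v)$, do nothing.
- Otherwise let $S$ be the $\{\sigma(v),c\}$-cluster of $v$. With probability $P_{|S|}/|S|$, exchange the two colors on $S$.

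Jerrum [Jer95] proved rapid mixing of the Glauber dynamics for $k>2\Delta$. Vigoda [Vig00] reached $11\Delta/6$ with the flip dynamics, and Chen et al. [CDMPP19] lowered this slightly. Carlson and Vigoda [CV25] obtained $O(n\log n)$ mixing for $k\ge1.809\Delta$ and $\Delta\ge125$, with $P_j=0$ for $j\ge7$.

Later work concerns the Glauber dynamics. For large $\Delta$, Li and Oveis Gharan [LO26] reached $1.7408\Delta$, and Yang [Yan26] reached $(1+1/e+\delta)\Delta$. Boban et al. [B+26] proved $O_\delta(n\log n)$ mixing for $k\ge(1+\delta)\Delta$ and $\Delta\ge\Delta_0(\delta)$. Mizgerd [Miz26] proved a mixing time of $n^2\Delta^{O(1)}$ for all $k\ge\Delta+2$, settling Jerrum's conjecture. He reports an independent proof by Shao and Shi. Below $\Delta+2$ the Glauber dynamics need not be ergodic. For $3\le k<\Delta$, efficient sampling is impossible unless NP = RP [GŠV15, GGH+26].

We treat the whole range $k\ge\Delta$. The first theorem applies in particular to the parameters of [CV25].

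**Theorem 1.1.** *Let $k\ge\Delta+1$ and $P_1,P_2>0$. There is a constant $C=C(k,P_1,P_2)$ such that, on every $n$-vertex graph of maximum degree at most $\Delta$, the flip dynamics has $T_{\rm mix}(\varepsilon)\le Cn\log(2n/\varepsilon)$.*

**Theorem 1.2.** *Let $k\ge\Delta$ and $P_j=1/j$. Suppose that no component of $G$ is $K_{k+1}$ and, if $k=3$, that no component is the triangular prism. Then the flip dynamics has $T_{\rm mix}(\varepsilon)\le(nk)^{C}\log(2/\varepsilon)$ for an absolute constant $C$.*

Both exclusions are necessary. The clique has no $k$-coloring, and the 3-colorings of the prism are not connected by flips. Connectivity in the remaining cases is the corrected form of Mohar's conjecture [FJP17, BBFJ19]. We use that result, and Theorem 1.2 upgrades it to rapid mixing.

The third theorem shows that Theorem 1.1 does not extend to $k=\Delta$.

**Theorem 1.3.** *Let $k=\Delta\ge3$ and suppose $\sup_jjP_j<\infty$. For every large even $n$ there is a bipartite $n$-vertex graph of maximum degree at most $\Delta$ on which $T_{\rm mix}(1/4)=\Omega(n^{4/3})$.*

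The constant in Theorem 1.1 depends on $k$, whereas the constants of [CV25] and [B+26] are uniform in their smaller ranges. Theorem 1.2 allows $\Delta$ to grow with $n$.

### 1.1 Proof Overview

We start from Mizgerd's inequality for three-colorings. Summed over color triples, it bounds a spectral gap in terms of the slack $k-\Delta$. It also tolerates vertices of fixed color. For $k\ge\Delta+1$ it therefore gives spectral independence, and Theorem 1.1 follows fairly directly by the strategy of Chen, Liu and Vigoda [CLV21].

At $k=\Delta$ there is no slack and the inequality gives nothing. We proceed in three steps.

1. We allow monochromatic edges at a polynomially small weight, and show that this creates a polynomially small slack.
2. Suppose some vertex has a spare color. We repair each monochromatic edge by sliding an uncolored vertex toward it. Flips can be carried through this repair, and each repair loses only $O(\log(nk))$ bits however far it travels. This transfers the gap back to proper colorings.
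3. In a $k$-regular graph, every vertex has two neighbors of equal color. Fixing such a pair creates a spare color. We show that the resulting sets of colorings have large overlaps.

## 2 Preliminaries

Throughout, $N=nk$, and the exponent in $N^{O(1)}$ is absolute.

### 2.1 List Colorings

An *instance* is a graph $G$ with lists $L(v)\subseteq[k]$. A *labeling* gives each vertex a color from its list, and a *coloring* is a proper labeling. We keep the notation $\Omega^*$ and $\pi$, and put $Z(G)=|\Omega^*|$.

The *slack* of $v$ is $s(v)=|L(v)|-d(v)$, and $s(T)=\sum_{v\in T}s(v)$. To *pin* $v$ to $c\in L(v)$ is to delete $v$ and remove $c$ from its neighbors' lists. Pinning never decreases slack.

An instance is *rooted* if $s\ge0$ everywhere and each component contains a *root*, meaning a vertex with $s\ge1$. A rooted instance can be colored greedily in order of decreasing distance from the roots.

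The *augmented graph* has, for each $v$ and each $c\notin L(v)$, a pendant neighbor of $v$ with fixed color $c$. In it, $v$ has degree $k-s(v)$.

### 2.2 Flip Dynamics

Let $\alpha$ be a pair of colors. An *$\alpha$-cluster* of $\sigma\in\Omega^*$ is a component $S$ of $G[\sigma^{-1}(\alpha)]$ with $\alpha\subseteq L(v)$ for all $v\in S$. Flipping it gives $\sigma^S$, and this transition has probability $P_{|S|}/(nk)$. Define the unnormalized forms
$$\mathcal V_G(f)=\sum_{\sigma\in\Omega^*}(f(\sigma)-\mathbf E_\pi f)^2,\qquad \mathcal D_G(f)=\sum_{\sigma\in\Omega^*}\sum_{S}(f(\sigma)-f(\sigma^S))^2,$$
where $S$ ranges over the clusters of all pairs.

Two colorings are *$\alpha$-related* if they use colors of $\alpha$ on the same set and agree elsewhere. Each equivalence class is a Boolean cube with one sign $\xi_S$ per $\alpha$-cluster. On a class we expand
$$f=\sum_R\hat f_\alpha(R)\chi_R,\qquad \chi_R=\prod_{S\in R}\xi_S.$$
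The class average of $(f(\sigma)-f(\sigma^S))^2$ is $4\sum_{R\ni S}\hat f_\alpha(R)^2$.

A *route* is a sequence of colorings in which each consecutive pair is $\alpha$-related for some $\alpha$.

**Lemma 2.1.** *Consider a family of routes, each with at most $\ell$ steps, such that each coloring lies on at most $M$ of them. Then $\sum(f(\mathrm{first})-f(\mathrm{last}))^2\le\ell M\,\mathcal D_G(f)$, where the sum is over the family.*

*Proof.* Let $\Pi_\alpha$ average over $\alpha$-classes, and put $w=\sum_\alpha(f-\Pi_\alpha f)^2$. The expansion above gives $\sum_\sigma w(\sigma)\le\mathcal D_G(f)/4$. A step from $\sigma$ to $\tau$ satisfies $(f(\sigma)-f(\tau))^2\le2w(\sigma)+2w(\tau)$. Erase loops from each route, apply Cauchy–Schwarz along it, and sum. ∎

### 2.3 Mixing Time

The flip dynamics is symmetric and holds with probability at least $1/k$. Let $\mathcal E$ be its Dirichlet form and $\gamma$ its spectral gap. We use the following standard facts [LPW17, DS96].

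- $T_{\rm mix}(\varepsilon)=O(k\gamma^{-1}\log(2|\Omega^*|/\varepsilon))$ and $T_{\rm mix}(1/4)\ge(\gamma^{-1}-1)\ln2$.
- If $\rho\,\mathrm{Ent}_\pi(g^2)\le\mathcal E(g)$ for all $g$, then $T_{\rm mix}(\varepsilon)=O_k(\rho^{-1}\log(2n/\varepsilon))$.

Here $\mathrm{Ent}f=\mathbf E[f\ln f]-\mathbf Ef\ln\mathbf Ef$.

### 2.4 The Three-Color Inequality

For a cluster $S$, let $\lambda(S)=1/|S|$ if $S$ induces a tree, and $\lambda(S)=0$ otherwise. For a set $R$ of $\alpha$-clusters let $\lambda(R)=\max_{S\in R}\lambda(S)$, with $\lambda(\emptyset)=0$. If $\lambda(R)>0$, let $T_R$ be a smallest tree in $R$, with ties broken by a fixed order. Sums involving $T_R$ run only over such $R$.

Define $\mathcal L_\alpha\chi_R=\lambda(R)\chi_R$ and $\mathcal L=\sum_\alpha\mathcal L_\alpha$. These operators are positive semidefinite on $L^2(\pi)$. Since $\lambda(R)\le\sum_{S\in R}\lambda(S)$,
$$\langle f,\mathcal Lf\rangle=\sum_\alpha\mathbf E\sum_R\lambda(R)\hat f_\alpha(R)^2\le\frac14\mathbf E\sum_S\lambda(S)(f(\sigma)-f(\sigma^S))^2.\tag{1}$$
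A function in the kernel of $\mathcal L$ is invariant under flips of tree clusters.

**Lemma 2.2** ([Miz26, Lemma 2.2]). *Let $H$ be a 3-colorable graph with an arbitrary set of marked vertices. Define $\mathcal L$ on all 3-colorings of $H$, now setting $\lambda(S)=0$ also when $S$ contains a marked vertex. Let $\partial_HT$ denote the edge boundary of $T$. Then every $f$ satisfies*
$$\|\mathcal Lf\|^2\ge\frac12\sum_\alpha\mathbf E\sum_R\bigl(|T_R|+2-|\partial_HT_R|\bigr)\lambda(R)^2\hat f_\alpha(R)^2.$$

The next statement is Mizgerd's summation over triples, carried out with lists.

**Corollary 2.3.** *For every colorable instance and every $f$,*
$$\|\mathcal Lf\|^2\ge\frac12\sum_\alpha\mathbf E\sum_Rs(T_R)\lambda(R)^2\hat f_\alpha(R)^2.$$

*Proof.* In Lemma 2.2, multiply $f$ by the indicator of prescribed colors on the marked vertices. The indicator involves only the signs of marked clusters, which affect neither $\lambda(R)$ nor $T_R$. By Parseval in those signs, the lemma also holds conditionally on the marked colors.

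Now mark the pendant vertices of the augmented graph. For a triple $\Gamma$ of colors let $\mathcal L_\Gamma=\sum_{\alpha\subset\Gamma}\mathcal L_\alpha$. Operators of disjoint pairs commute, so their products are positive semidefinite. Hence
$$\|\mathcal Lf\|^2\ge\sum_\Gamma\|\mathcal L_\Gamma f\|^2-(k-3)\sum_\alpha\|\mathcal L_\alpha f\|^2.$$
Apply the conditional lemma to the subgraph colored from $\Gamma$, given that subgraph and all other colors. For $T=T_R$, the resulting coefficient of $\frac12\lambda(R)^2\hat f_\alpha(R)^2$ is
$$(k-2)(|T|+2)-|\partial T|-2(k-3)=k|T|-2(|T|-1)-|\partial T|=s(T),$$
where $\partial T$ is taken in the augmented graph. ∎

## 3 Optimal Mixing with Δ+1 Colors

In this section every instance has $s(v)\ge1$ for all $v$. This class is closed under pinning, and we prove Theorem 1.1 for all of it.

**Lemma 3.1.** *Flips of size at most two connect $\Omega^*$. Moreover, $\pi(\sigma(v)=c)\ge b:=k^{-k}$ for all $c\in L(v)$.*

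*Proof.* Call $u$ *frozen* if it cannot be recolored on its own. In that case its neighbors carry each color of $L(u)\setminus\{\sigma(u)\}$ exactly once, and no other colors.

We show how to give $v$ any color $c\in L(v)$. Pinning $v$ and inducting then proves connectivity. If no neighbor of $v$ has color $c$, recolor $v$. Otherwise let $u$ be such a neighbor.

- If $u$ is not frozen, recolor $u$.
- If $u$ is frozen and $v$ is not, recolor $v$, and then give $u$ the old color of $v$.
- If both are frozen, $\{u,v\}$ is a cluster. Flip it.

The third case finishes. The first two reduce the number of neighbors of $v$ with color $c$.

For the marginal bound, condition on the colors outside the closed neighborhood of $v$, which has at most $k$ vertices. There are at most $k^k$ extensions, and greedy coloring gives one with $\sigma(v)=c$. ∎

**Lemma 3.2.** *Every $F=\sum_vf_v(\sigma(v))$ satisfies $\mathrm{Var}F\le2k\sum_v\mathrm{Var}f_v$.*

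*Proof.* Corollary 2.3 gives $\mathcal L^2\succeq\mathcal L/2$. By Lemma 3.1, the kernel of $\mathcal L$ consists of the constants. Center each $f_v$. By (1) and Cauchy–Schwarz,
$$\mathrm{Var}F\le2\langle F,\mathcal LF\rangle\le\mathbf E\sum_S\sum_{v\in S}\bigl(f_v(\sigma(v))^2+f_v(\sigma^S(v))^2\bigr).$$
Flipping is an involution, so the two terms contribute equally. Each vertex lies in fewer than $k$ clusters. ∎

Deducing spectral independence from a gap is an idea of [AJKPV24]. The remaining steps follow [CLV21]. We give direct proofs, since the mixing theorem there assumes single-site connectivity.

**Lemma 3.3.** *Let $K=8k^2/b^2$. Every $f\ge0$ satisfies $\sum_v\mathrm{Ent}(\mathbf E[f\mid\sigma(v)])\le K\,\mathrm{Ent}f$.*

*Proof.* Let $F=\sum_vf_v$ with $|f_v|\le a_v$, and put $g_v=\mathbf E[F\mid\sigma(v)]-\mathbf EF$. Since $\sum\mathrm{Var}\,g_v=\mathrm{Cov}(F,\sum g_v)$, Cauchy–Schwarz and Lemma 3.2 give $\sum\mathrm{Var}\,g_v\le4k^2\sum a_v^2$.

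Some $u$ therefore has $\mathrm{Var}\,g_u\le4k^2a_u^2$, and so $|g_u|\le2ka_u/\sqrt b$. Apply Hoeffding's lemma to $g_u$, pin $u$, and induct. This yields
$$\ln\mathbf Ee^{F-\mathbf EF}\le\frac{2k^2}b\sum_va_v^2.$$

Assume $\mathbf Ef=1$. Let $\nu=f\pi$ and $\delta_v=\|\nu_v-\pi_v\|_1$. Choose $a_v=b\delta_v/(4k^2)$ and $f_v=a_v\,\mathrm{sign}(\nu_v-\pi_v)$. The variational formula for entropy gives $\mathrm{Ent}f\ge\frac b{8k^2}\sum\delta_v^2$. Finally, $\mathrm{Ent}(\mathbf E[f\mid\sigma(v)])\le\chi^2(\nu_v\|\pi_v)\le\delta_v^2/b$. ∎

*Proof of Theorem 1.1.* Let
$$e_v=\mathbf E\sum_{S\ni v,\,|S|\le2}(g(\sigma)-g(\sigma^S))^2.$$
By Section 2.3, it suffices to show $\mathrm{Ent}(g^2)=O_k(\sum_ve_v)$.

We have $\mathrm{Ent}(g^2)\le\mathrm{Var}(g^2)/\mathbf Eg^2\le2(\max g-\min g)^2$. On an instance with $j$ vertices, join a maximizer of $g$ to a minimizer by a simple path from Lemma 3.1. There are at most $k^j$ states, so
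$$\mathrm{Ent}(g^2)\le2k^{2j}\sum_ve_v.\tag{2}$$
This settles bounded $n$. We may thus assume $\ell:=\lfloor n/(2ek^3)\rfloor\ge2K$.

Reveal the vertices in uniformly random order until a set $U$ of $\ell$ vertices remains. When $m$ remain, Lemma 3.3 shows that the next reveal keeps at least a $1-K/m$ fraction of the conditional entropy in expectation. Hence
$$\mathbf E\,\mathrm{Ent}(g^2\mid\sigma_{V\setminus U})\ge(\ell/n)^{2K}\,\mathrm{Ent}(g^2).$$

The conditional measure is a product over the components of $G[U]$. Tensorize entropy and apply (2) to each component. A vertex lies in at most $(ek)^j$ connected sets of size $j$, and each is contained in $U$ with probability at most $(\ell/n)^j$. The left side is therefore at most
$$\sum_ve_v\sum_{j\ge1}2(ek^3\ell/n)^j\le2\sum_ve_v.$$
Since $\ell/n\ge1/(4ek^3)$, the theorem follows. ∎

## 4 Analysis of Rooted Instances

We now show that one spare color per component is enough for a polynomial gap.

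**Theorem 4.1.** *Every rooted instance satisfies $\mathcal V_G(f)\le N^{45}\mathcal D_G(f)$.*

Variance tensorizes, so we assume throughout this section that $G$ is connected, with root $r$.

### 4.1 Softening the Edges

For $F\subseteq E$, the instance $G-F$ has the same lists with the edges of $F$ deleted.

**Lemma 4.2.** *For $0<\theta\le1$ and every function $g$ on labelings,*
$$\mathcal V_G(g)\le\frac n\theta\sum_{F\subseteq E}\theta^{|F|}\mathcal D_{G-F}(g).$$

*Proof.* We use an Edwards–Sokal coupling, as in [WSK89]. Choose $(\sigma,F)$, with $\sigma$ a coloring of $G-F$, with probability proportional to $\theta^{|F|}$. Given $F$, the coloring $\sigma$ is uniform. Given $\sigma$, each bichromatic edge lies in $F$ independently with probability $\beta=\theta/(1+\theta)$.

Define $\overline{\mathcal L}g(\sigma)=\mathbf E[\mathcal L^{G-F}g(\sigma)\mid\sigma]$. This operator is self-adjoint and positive semidefinite for the law of $\sigma$. Its kernel consists of the constants, because $F=E$ has positive probability. We will show that its gap is at least $\beta/(2n)$.

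Given $\sigma$, the value $\mathcal L_\alpha^{G-F}g(\sigma)$ depends only on the status of the edges whose ends carry the two colors of $\alpha$. These edge sets are disjoint for distinct $\alpha$. Therefore
$$\|\overline{\mathcal L}g\|^2=\mathbf E(\mathcal L^{G-F}g)^2-\sum_\alpha\mathbf E\,\mathrm{Var}(\mathcal L^{G-F}_\alpha g\mid\sigma).\tag{3}$$
Deleted edges give slack in the first term. The following claim shows that this slack pays for the second.

**Claim.** *Fix $H=G-F$, an $\alpha$-class of $H$, and an edge $e=uv\in F$ with both ends colored from $\alpha$. Averaging over the class,*
$$\mathbf E\Bigl[\mathbf 1_{\sigma(u)\ne\sigma(v)}\bigl(\mathcal L_\alpha^Hg-\mathcal L^{H+e}_\alpha g\bigr)^2\Bigr]\le\frac12\sum_R|e\cap T_R|\,\lambda(R)^2\hat g_\alpha(R)^2.$$

*Proof of the claim.* Let $C_u,C_v$ be the $\alpha$-colored components of $u,v$ in $H$. By Parseval in the signs of the other clusters, we may treat one character $\chi_{R_0}$ of those signs at a time. Put $z=\lambda(R_0)$.

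Suppose first that $C_u,C_v$ are distinct clusters. Orient their signs so that $e$ is bichromatic exactly when $\xi_u=\xi_v$. Write the coefficient of $\chi_{R_0}$ as $g_0+g_1\xi_u+g_2\xi_v+g_3\xi_u\xi_v$.

Let $x=\lambda(C_u)$ and $y=\lambda(C_v)$. Let $w\le\min(x,y)$ be the value of $\lambda$ on the merged cluster in $H+e$. Let $X,Y,W$ be the maxima of $x,y,w$, respectively, with $z$. When $\xi_u=\xi_v=\xi$, the difference of the two operators is
$$(\max(X,Y)-z)g_3+\bigl((X-W)g_1+(Y-W)g_2\bigr)\xi.$$
This event has probability $1/2$, and the two summands are orthogonal on it.

The first summand vanishes unless $\max(x,y)>z$. In that case it is paid for by the term $R=R_0\cup\{C_u,C_v\}$. For the second summand it suffices to show
$$\bigl((X-W)g_1+(Y-W)g_2\bigr)^2\le\mathbf 1_{x>z}\,x^2g_1^2+\mathbf 1_{y>z}\,y^2g_2^2.$$
If $y\le z$, then $Y=W$ and this is immediate. The case $x\le z$ is symmetric. Otherwise both clusters are trees and $1/w=1/x+1/y$. Then $(1-W/x)+(1-W/y)\le1$, and both terms are nonnegative, so Cauchy–Schwarz applies.

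Suppose next that the set $\{C_u,C_v\}$ contains exactly one cluster $C$. Let $x=\lambda(C)$, and let $g_1$ be the coefficient of its sign. Adding $e$ either closes a cycle in $C$ or joins $C$ to a component that cannot be flipped. So the difference has absolute value $(x-z)_+|g_1|$ whenever $e$ is bichromatic. In the first situation $|e\cap C|=2$. In the second, $e$ is bichromatic with probability $1/2$. Either way the bound holds.

If neither component is a cluster, the difference is zero. ∎

For a tree cluster $T$ of $G-F$, let $i(T)=\sum|e\cap T|$, summed over $e\in F$ with both ends colored from $\alpha$. Let $o(T)$ count the edges of $F$ from $T$ to vertices colored outside $\alpha$. The slack of $T$ in $G-F$ is $s(T)+i(T)+o(T)$.

Apply the Efron–Stein inequality to the edge variables given $\sigma$. Each edge contributes $\beta(1-\beta)$ times a mean squared difference, and the factor $\beta$ is the probability that it lies in $F$. The claim then gives
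$$\mathbf E\,\mathrm{Var}(\mathcal L_\alpha^{G-F}g\mid\sigma)\le\frac{1-\beta}2\,\mathbf E\sum_Ri(T_R)\lambda(R)^2\hat g_\alpha(R)^2.$$
Combining this with (3) and Corollary 2.3,
$$\|\overline{\mathcal L}g\|^2\ge\frac12\sum_\alpha\mathbf E\sum_R\bigl(s+\beta i+o\bigr)(T_R)\,\lambda(R)^2\hat g_\alpha(R)^2.$$

Condition on $\sigma$ and on the part of $F$ inside $\sigma^{-1}(\alpha)$. This determines the class and its Fourier coefficients. Each edge leaving $\sigma^{-1}(\alpha)$ still lies in $F$ with probability $\beta$. So $(s+\beta i+o)(T)$ has conditional mean at least $s(T)+\beta|\partial_GT|$. This is at least $\beta$, because either $T$ has a boundary edge or $T=V$ contains the root.

Since $\lambda(R)\ge1/n$, we obtain $\overline{\mathcal L}^2\succeq\frac\beta{2n}\overline{\mathcal L}$. By (1) and $\beta\ge\theta/2$,
$$\mathrm{Var}\,g\le\frac n\theta\,\mathbf E\sum_S(g(\sigma)-g(\sigma^S))^2.$$
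Clear the normalizing constant, and keep only the terms with $F=\emptyset$ on the left. ∎

### 4.2 Sliding a Hole

We next repair monochromatic edges. Moving an uncolored vertex, or *hole*, is familiar from algorithmic proofs of Brooks' theorem [PS95]. Carrying a flip through a vertex goes back to [LVM81]. We need to do both along a long path while losing little information.

For each edge $e$, fix a shortest path $p_0,\dots,p_m=r$ in $G$ from an end $p_0$ of $e$. This path is induced in $G$. For labelings $\tau,\rho$ that agree off the path, consider the following rules at $p_t$.

- *Copy rule:* $\tau(p_t)=\rho(p_t)$.
- *Rule $\alpha$, for $t\ge1$:* if $\rho(p_{t-1})\notin\alpha$, then $\tau(p_t)=\rho(p_{t-1})$. Otherwise $\tau(p_t)$ is the unique color of $\alpha\cap L(p_t)$ that $\tau$ does not use on the $G$-neighbors of $p_t$ other than $p_{t-1}$.

Call $\rho$ an *$e$-edit* of $\tau$ if the path splits into at most 20 intervals, each of which is a single vertex or obeys one rule throughout.

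Each rule determines $\tau(p_t)$ from $\rho$ and $\tau(p_{t+1})$. So $\tau$ can be decoded from right to left, given the intervals and a rule or color for each. Consequently
$$\text{each }\rho\text{ is an }e\text{-edit of at most }n^{20}k^{40}\le N^{40}\text{ labelings.}\tag{4}$$

**Lemma 4.3.** *Let $H$ be a spanning subgraph of $G$ containing $e$. Let $\tau,\tau'$ be $\alpha$-related colorings of $H-e$. Then $H$ has $\alpha$-related colorings $\rho,\rho'$ that are $e$-edits of $\tau,\tau'$, respectively, using at most four intervals.*

*Proof.* Work in the augmented graph of $H$, where degrees are at most $k$. Uncolor $p_0$ in both colorings. We maintain two $\alpha$-related proper colorings with a single hole $p_t$.

If some color outside $\alpha$ is absent from the neighbors of $p_t$, give it to $p_t$ in both colorings and stop. If at most one neighbor is colored from $\alpha$, give $p_t$ a legal color of $\alpha$ in each coloring and stop.

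Otherwise $p_t$ has exactly $k$ neighbors: two colored from $\alpha$ and one of each other color. Thus $t<m$, and all edges of $G$ at $p_t$ lie in $H$. Uncolor $p_{t+1}$. If its color was outside $\alpha$, give that color to $p_t$. If not, $p_t$ has one remaining neighbor colored from $\alpha$, and we give $p_t$ the opposite color in each coloring. Continue from $p_{t+1}$.

Suppose the process stops at $p_j$. The copy rule holds beyond $p_j$. Let $0<t<j$. If $\tau(p_t)\notin\alpha$, this color was passed to $p_{t-1}$. Otherwise $\rho(p_{t-1})\in\alpha$. As the process did not stop at $p_t$, exactly one other neighbor of $p_t$ in the augmented graph was colored from $\alpha$. That neighbor still had its original color, and $\tau(p_t)$ is the opposite one. So rule $\alpha$ holds at $p_t$. The same applies to $\tau'$. ∎

**Lemma 4.4.** *Let $x,y$ be colorings of a spanning subgraph $H$ of $G$ that agree off the path. They are joined by a route in $H$ with at most $n$ steps. Each term of the route equals $y$ on a prefix of the path and on one further interval, and equals $x$ elsewhere.*

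*Proof.* Call an edge $p_tp_{t+1}$ of $H$ *forward* if $y(p_t)=x(p_{t+1})$, and *backward* if $x(p_t)=y(p_{t+1})$. Split the path into maximal *runs* joined by forward edges. Split each run into maximal *pieces* joined by backward edges. Process the runs from left to right. Within a run, switch the pieces from $x$ to $y$ from right to left.

An edge with only its left end switched is not forward, and an edge with only its right end switched is not backward. Edges leaving the path are proper under both $x$ and $y$. So every term is proper. A piece is a single vertex, or else $x$ and $y$ alternate the same two colors on it. So consecutive terms are related. ∎

### 4.3 Comparison

*Proof of Theorem 4.1.* Order $E$. For an improper labeling $\sigma$, let $e$ be its first monochromatic edge, and let $H$ be $G$ without the other monochromatic edges. Apply Lemma 4.3 with $\tau=\tau'=\sigma$ and $\alpha=\{1,2\}$, making all choices in a fixed way. The result $\sigma^+$ repairs $e$ and has no new monochromatic edge. Iterating gives a coloring $\Psi(\sigma)$. Set $\Psi(\sigma)=\sigma$ for proper $\sigma$, and let $g=f\circ\Psi$.

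Fix $F=\{e_1<\dots<e_j\}$ and put $H_i=G-\{e_{i+1},\dots,e_j\}$. For a coloring $\sigma=\sigma_0$ of $H_0=G-F$, let $\sigma_i=\sigma_{i-1}^+$ if $e_i$ is monochromatic in $\sigma_{i-1}$, and $\sigma_i=\sigma_{i-1}$ otherwise. Then $\sigma_i$ is proper on $H_i$, and $\sigma_j=\Psi(\sigma)$.

Let $\sigma\to\sigma'$ be a flip in $H_0$. We build a route from $\sigma_i$ to $\sigma'_i$ in $H_i$ by induction on $i$. Apply Lemma 4.3 to each step of the route in $H_{i-1}$. Each interior term receives two edits, one from each incident step. The end terms receive one, and we take $\sigma_i$ and $\sigma_i'$ as their second. Join the two edits of each term by Lemma 4.4.

A route with $\ell\ge1$ steps becomes one with at most $\ell+(\ell+1)n\le N\ell$ steps. Each new term consists of at most four stretches taken from the two edits of an old term. Subdivide each stretch by the four intervals of its edit, and split off its first vertex. This uses at most 20 intervals, so the new term is an $e_i$-edit of the old one.

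The final route thus has at most $N^j$ steps. Each of its terms arises from $\sigma$ or $\sigma'$ by successive edits for $e_1,\dots,e_j$. A labeling is an end of at most $2N$ directed flips. By (4), each coloring lies on at most $2N^{40j+1}$ routes. Lemma 2.1 gives
$$\mathcal D_{G-F}(g)\le2N^{41|F|+1}\mathcal D_G(f).$$
Apply Lemma 4.2 with $\theta=N^{-42}$. Since $|E|\le N$,
$$\mathcal V_G(f)\le2nN^{43}(1+1/N)^{|E|}\,\mathcal D_G(f)\le N^{45}\mathcal D_G(f).\qquad∎$$

## 5 Handling Regular Graphs

With full lists, Theorem 4.1 leaves only the $k$-regular components. We prove the following.

**Theorem 5.1.** *Let $G$ be connected and $k$-regular, and neither $K_{k+1}$ nor the triangular prism. Then $\mathcal V_G(f)\le N^{O(1)}\mathcal D_G(f)$.*

We use the theorem of [FJP17, BBFJ19] that flips connect the $k$-colorings of every such graph. The division by connectivity and the use of two equally colored neighbors also come from those papers.

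### 5.1 Feasible Pinnings Are Likely

The next lemma is a counting version of the degree-choosability theorem of Borodin and of Erdős, Rubin and Taylor [ERT79]. Write $h(G)=\max_vZ(G-v)$.

**Lemma 5.2.** *A colorable instance with $s\ge0$ everywhere satisfies $h(G)\le N^{O(1)}Z(G)$.*

*Proof.* We may assume that $G$ is connected and $n\ge2$. Call a coloring of $G-u$ *stuck* if it does not extend to $G$. At most $Z(G)$ colorings of $G-u$ are not stuck. In a stuck one, $s(u)=0$ and the neighbors of $u$ carry each color of $L(u)$ exactly once.

From a stuck coloring we can move the hole to any chosen neighbor, by passing that neighbor's color to $u$. This move is injective. Moving along a fixed path to a root shows that $h(G)\le nZ(G)$ for rooted instances.

More generally, let $G'$ be obtained by pinning $x$ to $c\in L(x)$. Move the hole to $x$. If the coloring is still stuck, color $x$ with $c$ and uncolor its unique neighbor of that color. There are at most $k$ possible neighbors, so
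$$h(G)\le nZ(G)+k\,h(G').\tag{5}$$

*A single block.* Suppose $G$ is 2-connected or an edge, and $s\equiv0$. If some edge $xw$ has a color $c\in L(x)\setminus L(w)$, then pinning $x$ to $c$ gives a connected rooted instance.

Otherwise all lists are equal and $G$ is regular. Being colorable, $G$ is neither complete nor an odd cycle. An even cycle has no stuck colorings. In the remaining case, Lovász [Lov75] gives nonadjacent $x,y$ with a common neighbor such that $G-x-y$ is connected. Pinning both to one color gives a connected rooted instance.

Using (5) at most twice, we get $h(G)\le3nk^2Z(G)$ for every colorable block with $s\ge0$. The argument also shows that an uncolorable block with $s\ge0$ has identical lists.

*The general case.* Fix $v$ and a breadth-first tree rooted at $v$. Given a coloring $\tau$ of $G-v$, move the hole along the tree path to each vertex $u$, obtaining $\tau_u$. For all but $nZ(G)$ choices of $\tau$, every $\tau_u$ is defined and stuck.

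For a block $B$, let $v_B$ be its vertex nearest to $v$. Pin $G-B$ according to $\tau_{v_B}$. By the single-block bound, summed over pinnings of $G-B$, at most $3nk^2Z(G)$ choices of $\tau$ leave $B$ colorable. There are at most $n$ blocks. So it suffices to rule out a $\tau$ for which every $\tau_u$ is stuck and every block is left uncolorable.

For such a $\tau$, the residual lists on $B$ all equal one set $\Lambda_B$. For $u\in B$, the colorings $\tau_u$ and $\tau_{v_B}$ agree outside $B$. As $\tau_u$ is stuck, $\Lambda_B$ is the set of colors it uses on the neighbors of $u$ in $B$. Hence $L(u)$ is the disjoint union of the sets $\Lambda_B$ over $B\ni u$.

Let $\varphi$ be a coloring of $G$. In the vertex–block incidence tree, point each vertex $u$ to the block $B$ with $\varphi(u)\in\Lambda_B$. Point each block $B$ to a vertex $u\in B$ with $\varphi(u)\notin\Lambda_B$, which exists because $B$ cannot be colored from $\Lambda_B$. Distinct nodes then use distinct edges. This is impossible, since a tree has fewer edges than nodes. ∎

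**Corollary 5.3.** *Let $G$ have full lists and maximum degree at most $k$. Every feasible assignment of colors to at most four vertices has probability at least $N^{-O(1)}$ under $\pi$.*

*Proof.* Let $G'$ be the pinned instance. For $\sigma\sim\pi$, let $B$ be the set of vertices of $G'$ whose color is outside their list in $G'$. Each $\sigma(v)$ is uniform, so $\mathbf E|B|\le4$. Thus $|B|\le8$ with probability at least $1/2$. The restriction of $\sigma$ is a coloring of $G'-B$. Applying Lemma 5.2 at most eight times,
$$Z(G)/2\le k^{12}\sum_{|B|\le8}Z(G'-B)\le N^{O(1)}Z(G').\qquad∎$$

### 5.2 Three-Connected Graphs

*Proof of Theorem 5.1 when $G$ is 3-connected.* Consider the nonempty sets
$$A=\{\sigma:\sigma(x)=\sigma(y)=c\},$$
where $x\ne y$ have a common neighbor. There are at most $n^2k$ of them. They cover $\Omega^*$, since the $k$ neighbors of any vertex use at most $k-1$ colors.

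Each $A$ is the set of colorings of a connected instance on $G-x-y$, rooted at the common neighbor. Its flips are flips of $G$. Writing $m_A$ for the mean of $f$ on $A$, Theorem 4.1 gives
$$\sum_{\sigma\in A}(f(\sigma)-m_A)^2\le N^{45}\mathcal D_G(f).\tag{6}$$

Call $A,A'$ adjacent if they intersect, or if a transposition of two colors maps one to the other. For adjacent sets,
$$|\Omega^*|\,(m_A-m_{A'})^2\le N^{O(1)}\mathcal D_G(f).\tag{7}$$
In the first case this follows from (6), because $|A\cap A'|\ge N^{-O(1)}|\Omega^*|$ by Corollary 5.3. In the second, the transposition is a one-step route, and we use Lemma 2.1 and $|A|\ge N^{-O(1)}|\Omega^*|$.

Now consider a flip $\sigma\to\sigma^S$. Take $w\in S$ and two equally colored neighbors of $w$. Both or neither lie in $S$, so $\sigma$ and $\sigma^S$ belong to equal or adjacent sets. Flips connect $\Omega^*$, and hence the adjacency graph is connected. Chaining (7) compares every $m_A$ with a single constant. Summing (6) over $A$ finishes the proof. ∎

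### 5.3 Graphs with a Small Cut

*Proof of Theorem 5.1 when $G$ is not 3-connected.* Write $V=V_1\cup V_2$, where $X=V_1\cap V_2$ is a minimum vertex cut separating the nonempty sets $V_1\setminus X$ and $V_2\setminus X$. Let $G_i$ be $G[V_i]$ with $X$ made into a clique. Each vertex of $X$ has neighbors on both sides, so $G_i$ is connected and has maximum degree at most $k$.

We can arrange that both $G_i$ have a vertex of degree less than $k$. Indeed, suppose $G_1$ is $k$-regular. Then $X=\{x,y\}$, and each of $x,y$ has exactly one neighbor in $V_2\setminus X$. Let $x'$ be that neighbor of $x$. Use instead the sets $V_1\cup\{x'\}$ and $V_2\setminus\{x\}$, with cut $\{x',y\}$. Both sides remain nonempty since $k\ge3$. Now $x'$ has degree two in the first graph, and $y$ has degree at most two in the second.

Thus $G_1\sqcup G_2$ is rooted. Let $\Omega^{\ne}$ be the set of colorings of $G$ that are injective on $X$.

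*Colorings in $\Omega^{\ne}$.* For colorings $\sigma_i$ of $G_i$, choose a permutation $\psi$ of the colors that takes $\sigma_2|_X$ to $\sigma_1|_X$. We require that $\psi$ depend only on these restrictions and move only colors appearing in them. The map $\Phi(\sigma_1,\sigma_2)=\sigma_1\cup\psi\sigma_2$ is onto $\Omega^{\ne}$.

Consider a flip $\sigma_i\to\sigma_i'$ of an $\alpha$-cluster, and let $t$ be the transposition of $\alpha$. If the cluster misses $X$, the two images under $\Phi$ form a one-step route. Otherwise the cluster contains every vertex of $X$ colored from $\alpha$. We first step to $\sigma_1'\cup t\psi\sigma_2$ if $i=1$, or to $\sigma_1\cup\psi t\sigma_2'$ if $i=2$.

The result differs from the target by a permutation of the colors on $V_2$. This permutation fixes the colors on $X$ and moves at most six colors. At most five transpositions on $V_2\setminus X$ therefore complete the route.

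Each term determines the original flip up to $N^{O(1)}$ choices. Lemma 2.1 gives $\mathcal D_{G_1\sqcup G_2}(f\circ\Phi)\le N^{O(1)}\mathcal D_G(f)$. By Theorem 4.1, some constant $m$ satisfies
$$\sum_{\sigma\in\Omega^{\ne}}(f(\sigma)-m)^2\le N^{O(1)}\mathcal D_G(f).\tag{8}$$

*The remaining colorings.* Suppose $X=\{x,y\}$ and $\sigma(x)=\sigma(y)=a$. The root of $G_i$ lies in $X$ and has at most $k-2$ neighbors in $V_i\setminus X$. So some color $c_i\ne a$ is absent from those neighbors. If $c_1\ne c_2$, transpose them on $V_2\setminus X$.

There is now no $\{a,c_1\}$-colored path from $x$ to $y$, since such a path would give both vertices a neighbor of color $c_1$ on the same side. Flipping the $\{a,c_1\}$-cluster of $x$ therefore leads into $\Omega^{\ne}$. These routes have at most two steps, and each coloring lies on $k^{O(1)}$ of them. Lemma 2.1 extends (8) to all of $\Omega^*$. ∎

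### 5.4 Proof of Theorem 1.2

Each component of $G$ is rooted or satisfies the hypotheses of Theorem 5.1. By tensorization, $\mathcal V_G(f)\le N^{O(1)}\mathcal D_G(f)$. Every flip has probability at least $1/(n^2k)$, so $\gamma\ge N^{-O(1)}$. Since $|\Omega^*|\le k^n$, Section 2.3 gives the mixing bound. ∎

## 6 A Lower Bound with Δ Colors

As in Mizgerd's lower bound for growing $\Delta$ [Miz26, Section 7], we count bipartite graphs together with their colorings. Here the degree is fixed and the second-order terms cancel exactly.

*Proof of Theorem 1.3.* Constants may depend on $k$ and on $\sup_jjP_j$. Take two sides of size $m=n/2$. Choose uniformly a tuple consisting of $k$ perfect matchings between the sides and a $k$-coloring of their union. Parallel edges are merged.

Let $Y=\mathbf E\sum_S|S|^2$, summed over $\{1,2\}$-clusters. Let
$$f=\sum_v\pm\bigl(\mathbf 1_{\sigma(v)=1}-\mathbf 1_{\sigma(v)=2}\bigr),$$
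with the sign given by the side of $v$. On a $\{1,2\}$-class we have $f=\sum_S|S|\xi_S$. So some graph has $\mathrm{Var}_\pi f\ge Y$. On every graph, $\mathcal E(f)\le\frac2{nk}\mathbf E\sum_SP_{|S|}|S|^2=O(1)$. It remains to prove $Y=\Omega(m^{4/3})$.

For $a\ne b$, let $M^j_{ab}$ count the edges of matching $j$ with left color $a$ and right color $b$. Put $z^j_{ab}=M^j_{ab}-m/(k(k-1))$. For distinct $a,b,c$, averaging over $\{b,c\}$-classes gives
$$\mathbf E(M^j_{ab}-M^j_{ac})^2\le Y,\qquad \mathbf E(M^j_{ba}-M^j_{ca})^2\le Y.$$
Such changes of one index connect all ordered pairs, so $\mathbf E|z|^2=O(Y)$.

The matrices $M^j$ share their row sums $p$ and column sums $q$. Let $x,y$ be the deviations of $p,q$ from $m/k$. Direct counting shows that the probability of $(M^j)_j$ is proportional to
$$\prod_{j=1}^k\binom m{M^j}\Big/\left(\binom mp\binom mq\right)^{k-1}.$$
For $|z|\le m^{2/3}$, Stirling's formula shows that its logarithm is
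$$\text{const}-\frac{k(k-1)}{2m}Q(z)+O(1),\qquad Q(z)=\sum_j|z^j|^2-|x|^2-|y|^2.$$

Let $u=(1,-1,0,\dots,0)$, and let $d^j_{ab}=u_a-u_b$ for all $j$. Adding $d$ to $z$ preserves the linear constraints, and changes $x,y$ by $ku,-ku$. The bilinear form of $Q$ satisfies
$$Q(z,d)=k\langle x-y,u\rangle-\langle x,ku\rangle+\langle y,ku\rangle=0$$
for every $z$ obeying the constraints, including $z=d$. So within the ball $|z|\le m^{2/3}$, translation by an integer multiple of $d$ changes probabilities by at most a constant factor.

By Markov's inequality, a centered ball of radius $O(\sqrt Y)$ has probability at least $1/2$. If $Y$ is less than a small constant times $m^{4/3}$, this ball has $\Omega(m^{2/3}/\sqrt Y)$ disjoint such translates inside the larger ball. Each has probability $\Omega(1)$, which forces $Y=\Omega(m^{4/3})$. ∎

## 7 Conclusions

With the single setting $P_j=1/j$, the flip dynamics mixes in $O(n\log n)$ steps for every fixed $k>\Delta$. At $k=\Delta$ it mixes in polynomial time whenever it is ergodic, but not always in near-linear time.

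Three questions remain. Our constant in Theorem 1.1 is $\exp(k^{O(k)})$, and we do not know whether it can be made polynomial in $k/(k-\Delta)$. We have not optimized the exponent in Theorem 1.2, which is far from the lower bound $4/3$. Finally, our proof at $k=\Delta$ uses large clusters, and it leaves open whether flips of bounded size suffice there.

## References

- [AJKPV24] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA 2024.
- [B+26] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.
- [BBFJ19] M. Bonamy, N. Bousquet, C. Feghali, M. Johnson. On a conjecture of Mohar concerning Kempe equivalence of regular graphs. J. Combin. Theory B, 2019.
- [CDMPP19] S. Chen, M. Delcourt, A. Moitra, G. Perarnau, L. Postle. Improved bounds for randomly sampling colorings via linear programming. SODA 2019.
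- [CLV21] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.
- [CV25] C. Carlson, E. Vigoda. Flip dynamics for sampling colorings: improving $(11/6-\varepsilon)$ using a simple metric. SODA 2025; arXiv:2407.04870.
- [DS96] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Ann. Appl. Probab., 1996.
- [ERT79] P. Erdős, A. Rubin, H. Taylor. Choosability in graphs. Congr. Numer., 1979.
- [FJP17] C. Feghali, M. Johnson, D. Paulusma. Kempe equivalence of colourings of cubic graphs. European J. Combin., 2017.
- [GGH+26] Galanis, Guo, He, Štefankovič, Vigoda, 2026, as cited in [B+26].
- [GŠV15] A. Galanis, D. Štefankovič, E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. J. ACM, 2015.
- [Jer95] M. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. Random Structures Algorithms, 1995.
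- [LO26] A. Li, S. Oveis Gharan. Local-to-global theorems based on cones with applications to graph coloring. arXiv:2610.37721.
- [Lov75] L. Lovász. Three short proofs in graph theory. J. Combin. Theory B, 1975.
- [LPW17] D. Levin, Y. Peres, E. Wilmer. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- [LVM81] M. Las Vergnas, H. Meyniel. Kempe classes and the Hadwiger conjecture. J. Combin. Theory B, 1981.
- [Miz26] C. Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.
- [PS95] A. Panconesi, A. Srinivasan. The local nature of $\Delta$-coloring and its algorithmic applications. Combinatorica, 1995.
- [Vig00] E. Vigoda. Improved bounds for sampling colorings. J. Math. Phys., 2000.
- [WSK89] J.-S. Wang, R. Swendsen, R. Kotecký. Antiferromagnetic Potts models. Phys. Rev. Lett., 1989.
- [Yan26] X. Yang. Glauber dynamics for sampling colorings: rapid mixing above $(1+1/e)\Delta$ via hidden hard-core models. arXiv:2611.04699.
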